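# LOSSLESS DOWNLINK NEEDS LOGARITHMIC RATE UNLESS THE WORKERS RANDOMIZE

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a sum-rate constraint, a server can synchronize its workers without compressing anything, by rebroadcasting the codewords it receives. The workers, however, use only the sum of those codewords. We ask how many downlink bits smooth nonconvex optimization requires when the server must convey that sum exactly, while the codebooks and the algorithm may be designed freely. Consider $n$ workers in dimension $d$, and let $N$ be the iteration complexity of gradient descent. Rebroadcast in EF21-SR costs $\mathcal O(ndN)$ bits, and aggregation on a common grid costs $\mathcal O(dN\log n)$. We prove that in high dimension **every deterministic protocol needs $\Omega(dN\log n)$ downlink bits**, even with arbitrary encoders, local steps, and an unlimited uplink. Randomness removes the logarithm: a multiscale variant of EF21 uses **$\mathcal O(dN)$ lossless downlink bits for every $n$**, together with $\mathcal O(\sqrt n\,dN)$ uplink bits.

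## 1 Introduction

We consider $n$ workers that cooperate through a server to solve

$$\min_{\mathbf x\in\mathbb R^d}\Big\{f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big\},\tag{1}$$

where only worker $i$ can evaluate $f_i$. Anonymous (2026) limit the total uplink to $R$ bits per coordinate in each round. Their method, EF21-SR, builds on EF21 (Richtárik et al., 2021) and returns the entire bundle of codewords to the workers. Its downlink is therefore lossless, and their equation (127) charges it by the size of the *product* of the worker codebooks. Since the update depends only on the sum of the codewords, the relevant object is the *sumset* of the codebooks, which can be much smaller. How cheap can a lossless downlink be?

One way to shorten the downlink is to let the server discard information. EF21-BC quantizes the aggregate again and thereby achieves a rate independent of $n$ (Fatkhullin et al., 2025). This is the operation that EF21-SR was designed to avoid. It is also unavailable to an aggregator that can only add.

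Exact addition is the interface of integer all-reduce, in-network aggregation (Sapio et al., 2021), and secure aggregation (Bonawitz et al., 2017). Compressors designed for it, such as IntSGD (Mishchenko et al., 2022) and THC (Li et al., 2024), put all messages on a common grid. The sum then takes order $\log n$ bits per coordinate. To our knowledge, it was not known whether optimization with heterogeneous workers must pay this logarithm.

Existing lower bounds do not decide the question. Those that scale with the nonconvex iteration complexity restrict the compressors (Huang et al., 2022; Gruntkowska et al., 2024; Tyurin, 2025). Bounds for arbitrary encoders have been proved for quadratic problems (Korhonen & Alistarh, 2021; Kim, 2026) and for one-shot private mean estimation under secure aggregation (Chen et al., 2022a). None gives the cost of exact addition along an optimization trajectory.

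### 1.1 Contributions

First, we introduce EF21-LD, whose lossless downlink (LD) carries $\mathcal O(1)$ bits per coordinate per iteration, amortized, for every $n$. It has the iteration complexity of gradient descent, expressed through the arithmetic mean of the smoothness constants. Relative to the EF21-SR guarantee, it saves a factor $n$ on the downlink and $\sqrt n$ on the uplink.

Second, we show that the deterministic downlink complexity is $\Theta(dN\log n)$ in high dimension. The lower bound allows any abelian group, adaptive codebooks, and nonlinear decoding. A deterministic method therefore loses a factor of order $\log n$ against EF21-BC when it gives up the server compressor.

Third, we prove the inequality behind this separation. Fixing the value of an additive summary of $cd\log n$ bits leaves the average of the workers' vectors uncertain on the scale of a single vector (Lemma B.1).

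### 1.2 Organization

Section 2 presents the model and the algorithm. Section 3 gives the guarantees and compares communication costs, and Section 4 discusses what remains open. Appendices A–C contain the proofs.

## 2 Proposed Lossless Downlink Model and Its EF21 Variant

A *lossless protocol* is a sequence of exchanges. Before each exchange, the earlier broadcasts and the public random seed, if any, determine an abelian group $G$ and finite nonempty codebooks $A_1,\dots,A_n\subseteq G$. Worker $i$ may evaluate $(f_i,\nabla f_i)$ at adaptively chosen private points. It then sends $q^i\in A_i$, chosen by an arbitrary rule from everything it has seen. The server broadcasts $\sum_iq^i$. Under fixed-rate codebook accounting, the exchange costs

$$\sum_{i=1}^n\log_2|A_i|\ \text{ uplink bits},\qquad \log_2|A_1+\dots+A_n|\ \text{ downlink bits}.\tag{2}$$

An inactive worker has a singleton codebook. The public information also determines when to stop and which list of points to output. The protocol is *deterministic* if it uses neither public nor private randomness.

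Rebroadcast is the special case in which each worker writes to its own factor of a product group. The model also contains exact sums of real codewords and modular integer sums.

A volume argument shows where a logarithm comes from. Let $\mathbb B$ be the unit ball. Suppose that $A_i\subset\mathbb R^d$ quantizes $r_i\mathbb B$ with a common error $\theta\le r_i$, as happens above the rate floor in reverse waterfilling. Then $\theta\mathbb B+(r_i-\theta)\mathbb B\subseteq\theta\mathbb B+A_i$. Applying this inclusion to each active worker in turn and comparing volumes gives

$$\frac1d\log_2\Big|\sum_iA_i\Big|\ \ge\ \log_2\Big(1+\sum_i\Big(\frac{r_i}{\theta}-1\Big)\Big).\tag{3}$$

With $s$ workers that each halve their error, this is at least $\log_2 s$. Inequality (3) concerns one exchange of accurate messages, decoded linearly. It leaves open whether another design can do better.

Our design uses the fact that adding $b$ sampled messages divides the variance by $b$ but costs only order $\log b$ downlink bits per coordinate. Every $2^j$ iterations, we estimate the gradient change over that span from roughly $4^j$ workers. The downlink cost per iteration is then of order $\sum_j j2^{-j}$, a constant. All workers refresh their EF21 trackers only once in about $\sqrt n$ iterations.

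To obtain bounded integer messages, we use the following theorem (Kashin, 1977; Lyubarskii & Vershynin, 2010). There is an absolute constant $K\ge1$ such that, for every $d$, some $\mathbf U\in\mathbb R^{d\times2d}$ with orthonormal rows and some map $\mathbf c:\mathbb R^d\to\mathbb R^{2d}$ satisfy

$$\mathbf U\mathbf c(\mathbf a)=\mathbf a,\qquad\|\mathbf c(\mathbf a)\|_\infty\le K\|\mathbf a\|/\sqrt{2d}\qquad\text{for all }\mathbf a\in\mathbb R^d.\tag{4}$$

Below, $L_i>0$ is a known smoothness constant of $f_i$, and $\bar L=\frac1n\sum_iL_i$.

---

**Algorithm 1: `EF21-LD`**

**Input:** stepsize $\eta$, period $M=2^H$, and batch sizes $b_j=4^j\min\{j+1,H-j\}^2$ for $0\le j<H$.

**Initialize:** $\mathbf x_0$, local trackers $\mathbf h^i$ with public mean $\widehat{\mathbf g}_0$, and a public bound $\sigma_0\ge\max_i\|\mathbf h^i-\nabla f_i(\mathbf x_0)\|$.

**For** $t=1,\dots,T-1$, every worker sets $\mathbf x_t=\mathbf x_{t-1}-\eta\widehat{\mathbf g}_{t-1}$, and one of two exchanges follows.

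*Refresh, if $M$ divides $t$.* Put $t'=t-M$, $\ \sigma_t=\frac12(\sigma_{t'}+\bar L\|\mathbf x_t-\mathbf x_{t'}\|)$, and $\alpha=\sigma_t/\sqrt{2d}$.

1. Each worker rounds the entries of $\mathbf c(\nabla f_i(\mathbf x_t)-\mathbf h^i)/\alpha$ to adjacent integers, independently and without bias. It sends the result $\mathbf z^i$ and adds $\alpha\mathbf U\mathbf z^i$ to $\mathbf h^i$.
2. The server broadcasts $\mathbf Z=\sum_i\mathbf z^i$.
3. Every worker sets $\widehat{\mathbf g}_t=\widehat{\mathbf g}_{t'}+\alpha\mathbf U\mathbf Z/n$.

*Level-$j$ correction, otherwise.* Here $2^j$ is the largest power of two dividing $t$. Put $t'=t-2^j$ and $\alpha=K\bar L\|\mathbf x_t-\mathbf x_{t'}\|/\sqrt{2d}$.

1. The public seed draws $b_j$ independent indices with probabilities $L_i/(n\bar L)$.
2. For each draw $i$, worker $i$ forms $\mathbf a=(\bar L/L_i)(\nabla f_i(\mathbf x_t)-\nabla f_i(\mathbf x_{t'}))$. It contributes $2d$ independent bits with means $\frac12+c_\ell(\mathbf a)/(2\alpha)$.
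3. The server broadcasts the sum $\mathbf Z\in\{0,\dots,b_j\}^{2d}$ of the contributions.
4. Every worker sets $\widehat{\mathbf g}_t=\widehat{\mathbf g}_{t'}+\alpha\mathbf U(2\mathbf Z/b_j-\mathbf 1)$.

If $\alpha=0$, all messages are zero.

---

The *randomized realization* takes $M$ to be the largest power of two not exceeding $\sqrt n$. The *deterministic realization* takes $M=1$ and rounds to the nearest integer, which is EF21 on a common grid. In both, the scales are computed from public iterates, so no scale metadata is sent.

Several ingredients come from earlier work. Sampled gradient differences with occasional full refreshes give the $\sqrt n$ dependence in PAGE and MARINA (Li et al., 2021; Gorbunov et al., 2021). Nested and dyadic estimators appear in Zhou et al. (2018), Asi et al. (2021), and Arora et al. (2023). Chen et al. (2022b) add randomly rounded Kashin coefficients, and $\sigma_t$ adapts the predictable envelope of Anonymous (2026). The new point is that a multiscale schedule makes the cost of exact addition independent of $n$.

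## 3 Theoretical Results

All gradients are exact and $\|\cdot\|$ is the Euclidean norm. We make one assumption.

**(A1)** *Smooth finite sum.* Each $\nabla f_i$ is $L_i$-Lipschitz, and $\Delta_0:=f(\mathbf x_0)-\inf f<\infty$.

**Theorem 3.1 (Convergence and communication of `EF21-LD`).** *Suppose (A1) holds, $n\ge2$, and $\eta=1/(3K\bar L)$. Both realizations satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{6K\bar L\Delta_0}{T}+2\sigma_0^2.\tag{5}$$

*The following bounds hold on every sample path, with absolute constants.*

*(a) The randomized realization uses $\mathcal O(dT)$ downlink bits, $\mathcal O(\sqrt n\,dT)$ uplink bits, and $\mathcal O(\sqrt n\,T)$ local gradients.*

*(b) The deterministic realization uses $\mathcal O(dT\log n)$ downlink bits, $\mathcal O(ndT)$ uplink bits, and at most $nT$ local gradients.*

*Proof sketch.* A level-$j$ correction spans $2^j$ steps, and its error is inherited by at most $2^j$ estimates. The level therefore contributes to the total squared error in proportion to $4^j/b_j$. These ratios have a bounded sum, so the descent inequality absorbs the error. See Appendix A. □

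Exact tracker initialization, as in Corollary 3.2 of Anonymous (2026), gives $\sigma_0=0$. Alternatively, start from zero trackers and a known bound $\Gamma\ge\max_i\|\nabla f_i(\mathbf x_0)\|$. Each refresh performed at $\mathbf x_0$ halves the envelope. Thus $\mathcal O(\log(2+\Gamma/\sqrt\varepsilon))$ preliminary refreshes give $\sigma_0^2\le\varepsilon/4$, each costing $\mathcal O(nd)$ uplink and $\mathcal O(d\log n)$ downlink bits.

**Corollary 3.2 (Hard per-round budgets).** *Suppose each round carries at most $dR$ uplink bits in total and $dD$ downlink bits. With exact initialization, randomized `EF21-LD` reaches $\min_t\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\varepsilon$ within*

$$\mathcal O\Big(\Big(1+\frac{\sqrt n}{R}+\frac1D\Big)\frac{\bar L\Delta_0}{\varepsilon}\Big)\ \text{ rounds}.\tag{6}$$

*Proof.* An exchange with $B_\uparrow$ uplink and $B_\downarrow$ downlink bits fits into $\lceil B_\uparrow/(dR)\rceil+\lceil B_\downarrow/(dD)\rceil$ rounds. Sum over the $T-1$ exchanges, with $T=\lceil6K\bar L\Delta_0/\varepsilon\rceil$. □

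In particular, the bound (6) has the same order at one downlink bit per coordinate as with an unlimited downlink. The next result shows that this requires randomness.

Call an instance *$(L,\Delta)$-admissible* if every $f_i$ is $L$-smooth and $f(\mathbf 0)-\inf f\le\Delta$.

**Theorem 3.3 (Deterministic lossless protocols).** *There are absolute constants $c,C>0$ with the following property. Let $N=L\Delta/\varepsilon\ge C$, $n\ge C$, and $d\ge C(Q+nN)$. Consider a deterministic lossless protocol that, on every $(L,\Delta)$-admissible instance,*

- *uses at most $Q$ oracle calls and output points in total, and*
- *outputs at least one point with $\|\nabla f(\mathbf x)\|^2\le\varepsilon$.*

*Then on some admissible instance it uses at least*

$$c\,dN\log_2n\tag{7}$$

*downlink bits. This holds with an unlimited uplink, and even if all $f_i(\mathbf 0)$ and $\nabla f_i(\mathbf 0)$ are public.*

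*Proof sketch.* The hard function is a chain of order $N$ links. Passing a link requires a direction correlated with the average of vectors held by half of the workers. The inputs that produce a given string of broadcasts form a fiber of an additive map. Lemma B.1 shows that a large fiber contains widely separated averages when the string has at most $cd\log n$ bits. An adversary can then choose the inputs so that the next link lies in a direction the other half has not queried. See Appendices B and C. □

The deterministic realization has $Q=\mathcal O(nN)$. Hence the deterministic downlink complexity is $\Theta(dN\log n)$ once $d$ exceeds a constant multiple of $nN$.

**Table 1:** Cumulative bits after initialization, with $N=\bar L\Delta_0/\varepsilon$. The first two rows specialize Theorem C.1 and Corollary 3.2 of Anonymous (2026) to constant-rate quantizers and omit metadata.

| Method | Downlink type | Randomized | Uplink bits | Downlink bits |
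|---|---|---|---|---|
| EF21-BC | lossy | no | $\mathcal O(ndN)$ | $\mathcal O(dN)$ |
| Static EF21-SR | lossless | yes | $\mathcal O(ndN)$ | $\mathcal O(ndN)$ |
| Common grid, Theorem 3.1(b) | lossless | no | $\mathcal O(ndN)$ | $\mathcal O(dN\log n)$ |
| **Any protocol, Theorem 3.3** | lossless | no | unlimited | $\Omega(dN\log n)$ |
| **EF21-LD, Theorem 3.1(a)** | lossless | yes | $\mathcal O(\sqrt n\,dN)$ | $\mathcal O(dN)$ |

## 4 Conclusion and Future Directions

A lossless downlink does not have to repeat the uplink. For deterministic protocols in high dimension, its cost is $\Theta(\log n)$ bits per coordinate per gradient-descent step. With randomized workers a constant suffices, which matches the guarantee obtained with a lossy server compressor.

Our constants are not optimized, and the lower bound needs a large dimension. We have not proved a matching $\Omega(dN)$ bound for arbitrary randomized protocols, although bounds of that form are known for restricted compressor classes (Gruntkowska et al., 2024; Tyurin, 2025). It would also be useful to know whether a constant lossless rate is compatible with accelerated convex methods.

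## A Convergence Proof for EF21-LD

*Proof of Theorem 3.1.* Define $\mathbf x_T=\mathbf x_{T-1}-\eta\widehat{\mathbf g}_{T-1}$ and

$$\mathbf e_t=\widehat{\mathbf g}_t-\nabla f(\mathbf x_t),\qquad\mathcal S=\sum_{t<T}\mathbb E\|\mathbf x_{t+1}-\mathbf x_t\|^2.$$

**Step 1: Refresh errors.** After a refresh, $\mathbf h^i-\nabla f_i(\mathbf x_t)$ equals $\alpha\mathbf U$ applied to a vector of rounding errors in $[-1,1]^{2d}$. Its norm is therefore at most $\sigma_t$.

At refresh times, $\widehat{\mathbf g}_t$ is the mean of the trackers. Thus $\|\mathbf e_t\|\le\sigma_t$. With independent unbiased rounding, we also have $\mathbb E\|\mathbf e_t\|^2\le\mathbb E\sigma_t^2/n$.

Convexity gives $\sigma_t^2\le\frac12\sigma_{t-M}^2+\frac12\bar L^2\|\mathbf x_t-\mathbf x_{t-M}\|^2$. Summing and applying Cauchy–Schwarz within each period yields

$$\sum_{0<t<T,\ M\mid t}\mathbb E\sigma_t^2\le\sigma_0^2+M\bar L^2\mathcal S.\tag{8}$$

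**Step 2: Correction errors.** In a correction, $\|\mathbf a\|\le\bar L\|\mathbf x_t-\mathbf x_{t'}\|$, so (4) places the bit means in $[0,1]$. Given the past, $\widehat{\mathbf g}_t-\widehat{\mathbf g}_{t'}$ is an average of $b_j$ independent vectors. Each has mean $\nabla f(\mathbf x_t)-\nabla f(\mathbf x_{t'})$ and norm at most $\alpha\sqrt{2d}$. Hence

$$\mathbb E\|\mathbf e_t\|^2\le\mathbb E\|\mathbf e_{t'}\|^2+\frac{2^jK^2\bar L^2}{b_j}\sum_{t'\le\tau<t}\mathbb E\|\mathbf x_{\tau+1}-\mathbf x_\tau\|^2.\tag{9}$$

Iterate (9) until the time index is a multiple of $M$. Each application clears the lowest nonzero binary digit of the index. The term created by a level-$j$ correction at time $t$ therefore appears only at times $t,\dots,t+2^j-1$. For fixed $j$, the intervals $[t',t)$ are disjoint. A refresh error appears at most $M$ times, and $\mathbf e_0$ appears at most $T$ times.

For the randomized realization, it follows that

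$$\begin{aligned}\sum_{t<T}\mathbb E\|\mathbf e_t\|^2&\le T\sigma_0^2+\frac Mn\big(\sigma_0^2+M\bar L^2\mathcal S\big)+K^2\bar L^2\mathcal S\sum_{j<H}\frac{4^j}{b_j}\\&\le2T\sigma_0^2+5K^2\bar L^2\mathcal S,\end{aligned}\tag{10}$$

because $M^2\le n$ and $\sum_j4^j/b_j\le\pi^2/3$. For the deterministic realization, the final bound in (10) follows directly from (8) with $M=1$.

**Step 3: Descent.** Since $f$ is $\bar L$-smooth,

$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-\frac\eta2\|\nabla f(\mathbf x_t)\|^2-\Big(\frac1{2\eta}-\frac{\bar L}2\Big)\|\mathbf x_{t+1}-\mathbf x_t\|^2+\frac\eta2\|\mathbf e_t\|^2.$$

Take expectations, sum over $t<T$, and insert (10). The coefficient of $\mathcal S$ is nonpositive because $\eta^{-1}(\eta^{-1}-\bar L)\ge6K^2\bar L^2$. This proves (5).

**Step 4: Bit counts.** At a refresh, the innovation of worker $i$ has norm at most

$$\sigma_{t'}+L_i\|\mathbf x_t-\mathbf x_{t'}\|\le2\sigma_t(1+L_i/\bar L).$$

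By (4), its message lies in $\{-m_i,\dots,m_i\}^{2d}$, where $m_i=\lceil2K(1+L_i/\bar L)\rceil$. Since $\sum_im_i\le5Kn$, a refresh costs at most $2d\log_2(10Kn+1)$ downlink bits. By concavity, it costs at most $2dn\log_2(10K+1)$ uplink bits.

There are at most $T/M$ refreshes, which proves (b). In case (a), $M>\sqrt n/2$, so the refreshes fit within the stated bounds.

There are at most $T/2^j$ level-$j$ corrections. As $b_j+1\le2^{4j+1}$, the corrections use at most

$$2dT\sum_{j\ge0}(4j+1)2^{-j}=20\,dT$$

downlink bits. The total number of sampled indices is at most

$$T\sum_{j<H}2^j(H-j)^2\le6MT\le6\sqrt n\,T.$$

Each accounts for at most $2d$ uplink bits and two gradients. This proves (a). □

## B Fibers of Additive Maps Are Wide

Let $\Omega=\{-1,1\}^d$. For $u=(\mathbf u_1,\dots,\mathbf u_m)\in\Omega^m$, write $\mathbf X(u)=\sum_i\mathbf u_i$.

**Lemma B.1.** *Let $m\ge2^{16}$ and $B=2^{-9}d\log_2m$. Let $\phi_1,\dots,\phi_m$ be arbitrary maps from $\Omega$ to an abelian group, with $|\phi_1(\Omega)+\dots+\phi_m(\Omega)|\le2^B$. Suppose that the fiber*

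$$F=\Big\{u\in\Omega^m:\sum_i\phi_i(\mathbf u_i)=g\Big\}$$

*has at least $2^{-B}|\Omega|^m$ elements. Then, for $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_d)$,*

$$\mathbb E\max_{u\in F}\langle\mathbf w,\mathbf X(u)\rangle\ge2^{-11}md.\tag{11}$$

Size alone would not imply (11). At least half of $\Omega^m$ satisfies $\|\mathbf X\|\le\sqrt{2md}$, and that set has width only $\mathcal O(\sqrt m\,d)$.

The proof uses two known devices: decorrelation by conditioning on a random subset (Montanari, 2008; Raghavendra & Tan, 2012), and selection of a scale with little entropy growth, as in inverse theorems for entropy (Hochman, 2014). Information is measured in nats, and $\|\mathbf Y\|_{L^2}=(\mathbb E\|\mathbf Y\|^2)^{1/2}$.

*Proof.* **Step 1: From width to variance.** Put $\beta=1/32$. Given $\mathbf w$, draw $u\in F$ from the law $\nu_{\mathbf w}(u)\propto e^{\beta\langle\mathbf w,\mathbf X(u)\rangle}$. Gaussian integration by parts gives

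$$\mathbb E\max_{u\in F}\langle\mathbf w,\mathbf X(u)\rangle\ge\mathbb E\langle\mathbf w,\mathbf X\rangle=\beta\,\big\|\mathbf X-\mathbb E[\mathbf X\mid\mathbf w]\big\|_{L^2}^2.\tag{12}$$

Let $\mu$ be uniform on $\Omega^m$. By Jensen's inequality, the logarithm of the average of $e^{\beta\langle\mathbf w,\mathbf X\rangle}$ over $F$ has nonnegative expectation in $\mathbf w$. Using $\mathbb E\langle\mathbf w,\mathbf X\rangle\le md$ and $B\le md/32$, we obtain

$$\mathbb E\,\mathrm{KL}(\nu_{\mathbf w}\|\mu)\le\beta\,\mathbb E\langle\mathbf w,\mathbf X\rangle+\ln\frac1{\mu(F)}\le\frac{md}{16}.\tag{13}$$

**Step 2: Variances add over blocks.** Let $\pi$ be an independent uniform permutation of $[m]$. Define

$$\mathbf y_a=\mathbf u_{\pi(a)},\qquad\mathcal F_a=\sigma(\mathbf w,\pi,\mathbf y_1,\dots,\mathbf y_a).$$

For an interval $I\subseteq[m]$ of length $k$, set

$$\mathbf X_I=\sum_{a\in I}\mathbf y_a,\qquad S_I=\sum_{a\in I}\phi_{\pi(a)}(\mathbf y_a),\qquad V_k=\big\|\mathbf X_I-\mathbb E[\mathbf X_I\mid\mathcal F_0,S_I]\big\|_{L^2}^2.$$

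Since $\pi$ is uniform, $V_k$ does not depend on the position of $I$.

Partition $[m]$ into $\lfloor m/k\rfloor$ such intervals and a remainder. The law $\nu_{\mathbf w}$ is a product measure conditioned on the total of the block sums $S_I$. Given $\mathcal F_0$ and every block sum, the blocks are therefore independent. Moreover, the law of a block does not depend on the sums of the other blocks. The law of total variance gives

$$\big\|\mathbf X-\mathbb E[\mathbf X\mid\mathbf w]\big\|_{L^2}^2\ge\frac m{2k}V_k.\tag{14}$$

By (12) and (14), it suffices to find $k$ with $V_k\ge kd/32$.

**Step 3: Three estimates for innovations.** Reveal the coordinates of $\mathbf y_a$ in order, and define

$$\xi_a(\ell)=y_a(\ell)-\mathbb E\big[y_a(\ell)\mid\mathcal F_{a-1},y_a(1),\dots,y_a(\ell-1)\big].$$

The vector $\boldsymbol\xi_a$ is $\mathcal F_a$-measurable and has mean zero given $\mathcal F_{a-1}$. It satisfies $\mathbb E\langle\mathbf y_a,\boldsymbol\xi_a\rangle=\|\boldsymbol\xi_a\|_{L^2}^2\le d$.

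By Pinsker's inequality, the divergence between two sign distributions with means $\tau,\tau'$ is at least $(\tau-\tau')^2/2$. The chain rule and (13) give the first estimate:

$$\sum_{a=1}^m\big(d-\|\boldsymbol\xi_a\|_{L^2}^2\big)\le\frac{md}8.\tag{15}$$

Next let $Z$ be finite-valued, and let $\mathbf Y$ be a bounded vector determined by $\mathcal F_{a-1}$ and $Z$. Pinsker's inequality and the chain rule also give

$$\sum_\ell\mathbb E\Big(\mathbb E\big[\xi_a(\ell)\mid\mathcal F_{a-1},y_a(1),\dots,y_a(\ell-1),Z\big]\Big)^2\le2\,\mathrm I(\mathbf y_a;Z\mid\mathcal F_{a-1}).$$

Conditioning in each coordinate and applying Cauchy–Schwarz yields the second estimate:

$$\mathbb E\langle\mathbf Y,\boldsymbol\xi_a\rangle\le\|\mathbf Y\|_{L^2}\sqrt{2\,\mathrm I(\mathbf y_a;Z\mid\mathcal F_{a-1})}.\tag{16}$$

Finally, for $a<a'\le m$, put

$$\gamma_a=\big\|\mathbb E[\mathbf y_{a'}\mid\mathcal F_a]-\mathbb E[\mathbf y_{a'}\mid\mathcal F_{a-1}]\big\|_{L^2}.$$

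This does not depend on $a'$, because $\pi$ is uniform. Taking $a'=m$ and using orthogonality of martingale increments gives $\sum_{a<m}\gamma_a^2\le d$. We obtain the third estimate,

$$\sum_{a<m}\gamma_a\le\sqrt{md},\qquad|\mathbb E\langle\boldsymbol\zeta,\mathbf y_{a'}\rangle|\le\|\boldsymbol\zeta\|_{L^2}\,\gamma_a,\tag{17}$$

valid for $a'>a$ and every $\mathcal F_a$-measurable $\boldsymbol\zeta$ with $\mathbb E[\boldsymbol\zeta\mid\mathcal F_{a-1}]=\mathbf 0$.

**Step 4: Testing one block.** Let $\mathcal K$ be the set of powers of two in $[2,\sqrt m/8]$. Since $m\ge2^{16}$, we have $|\mathcal K|\ge\frac14\log_2m$.

For $k\in\mathcal K$ and an integer $p\in(m/2,m]$, define

$$I=(p-k,p],\qquad I'=(p-k,p-k/2],\qquad Z_p=S_{[1,p]},$$

$$h_{p,k}=\sum_{a\in I'}\mathrm I(\mathbf y_a;Z_p\mid\mathcal F_{a-1}).$$

For fixed $p$, the intervals $I'$ are disjoint as $k$ varies. Given $\pi$, the variable $Z_p$ takes at most $2^B$ values, because a partial sumset has a translate inside the full sumset. Therefore

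$$\sum_{k\in\mathcal K}h_{p,k}\le B.\tag{18}$$

Now put

$$\bar{\mathbf X}=\mathbb E[\mathbf X_I\mid\mathcal F_{p-k}],\qquad\widehat{\mathbf X}=\mathbb E[\mathbf X_I\mid\mathcal F_{p-k},Z_p],\qquad\boldsymbol\Xi=\sum_{a\in I'}\boldsymbol\xi_a.$$

Together, $\mathcal F_{p-k}$ and $Z_p$ determine $S_I$, so $\|\mathbf X_I-\widehat{\mathbf X}\|_{L^2}^2\le V_k$. Also, $\|\boldsymbol\Xi\|_{L^2}^2\le kd/2$ and $\mathbb E\langle\bar{\mathbf X},\boldsymbol\Xi\rangle=0$. Hence

$$\sqrt{V_k\,kd/2}\ \ge\ \mathbb E\langle\mathbf X_I,\boldsymbol\Xi\rangle-\mathbb E\langle\widehat{\mathbf X}-\bar{\mathbf X},\boldsymbol\Xi\rangle.\tag{19}$$

In the first term, rows before $a$ are orthogonal to $\boldsymbol\xi_a$, and (17) controls rows after $a$. Thus

$$\mathbb E\langle\mathbf X_I,\boldsymbol\Xi\rangle\ge\sum_{a\in I'}\big(\|\boldsymbol\xi_a\|_{L^2}^2-k\sqrt d\,\gamma_a\big).\tag{20}$$

For the second term, apply (16) with $Z=Z_p$ and then Cauchy–Schwarz over the $k/2$ indices in $I'$. Since conditional expectation contracts the $L^2$ norm,

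$$\mathbb E\langle\widehat{\mathbf X}-\bar{\mathbf X},\boldsymbol\Xi\rangle\le\|\mathbf X_I-\bar{\mathbf X}\|_{L^2}\sqrt{k\,h_{p,k}}.\tag{21}$$

When $\|\mathbf X_I-\bar{\mathbf X}\|_{L^2}^2$ is expanded over pairs of rows, all off-diagonal terms are equal, again because $\pi$ is uniform. Apply (17) with $a=p-k+1$ and $\boldsymbol\zeta=\mathbf y_a-\mathbb E[\mathbf y_a\mid\mathcal F_{a-1}]$ to get

$$\|\mathbf X_I-\bar{\mathbf X}\|_{L^2}^2\le kd+k^2\sqrt d\,\gamma_{p-k+1}.\tag{22}$$

**Step 5: Choosing the scale.** Average over $p$, which takes at least $m/2$ values. By (18), there is $k\in\mathcal K$ for which the average of $h_{p,k}$ is at most $B/|\mathcal K|\le d/128$. Fix this $k$.

Consider an index $a\in I'$ at a fixed offset from $p$. By (15), the average of $\|\boldsymbol\xi_a\|_{L^2}^2$ is at least $3d/4$. By (17), the average of $k\sqrt d\,\gamma_a$ is at most $2kd/\sqrt m\le d/4$.

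It follows that the right side of (20) averages to at least $kd/4$, and that of (22) to at most $2kd$. By Cauchy–Schwarz, the right side of (21) averages to at most

$$\sqrt{2kd\cdot kd/128}=kd/8.$$

Now (19) gives $\sqrt{V_k\,kd/2}\ge kd/8$. Thus $V_k\ge kd/32$, as required. □

## C Lower-Bound Proof for Deterministic Protocols

We use a gated chain and a resisting oracle in the manner of Carmon et al. (2020). Alternate links belong to two groups of workers, as in Arjevani & Shamir (2015). Lemma B.1 supplies the cost of each link.

*Proof of Theorem 3.3.* **Step 1: The instances.** Let $m=\lfloor n/2\rfloor\ge2^{16}$, $\lambda=2^{-13}$, and $r=2+2/\lambda$. Choose disjoint groups $\mathcal W_0,\mathcal W_1$ of $m$ workers each, and read group subscripts modulo two.

Fix nonnegative, nondecreasing $C^2$ functions $\psi$ and $\varphi$ that are bounded together with their first two derivatives. Require that

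- $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$;
- $\varphi'\le1$ everywhere and $\varphi'=1$ on $[-r,r]$.

Link $j$ consists of a unit vector $\mathbf v_j$ and vectors $\mathbf a_j^i$, $i\in\mathcal W_j$, of norm at most one. Let $E_j$ be the span of all these vectors, so that $\dim E_j\le n$. We will keep the spaces $E_j$ mutually orthogonal and ensure

$$\frac1m\sum_{i\in\mathcal W_j}\langle\mathbf v_j,\mathbf a_j^i\rangle\ge2\lambda.\tag{23}$$

The instance with links $0,\dots,J$ is

$$f_i(\mathbf x)=\frac\lambda2\|\mathbf x\|^2-\frac nm\sum_{j\le J:\ i\in\mathcal W_j}\psi(\langle\mathbf v_{j-1},\mathbf x\rangle)\,\varphi(\langle\mathbf a_j^i,\mathbf x\rangle),\tag{24}$$

where the factor $\psi$ is replaced by $1$ when $j=0$.

The links of one worker act on the mutually orthogonal spaces $E_{j-1}\oplus E_j$, and $n/m\le3$. Hence every $f_i$ is $L_0$-smooth for an absolute constant $L_0$. Moreover,

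$$f(\mathbf 0)-\inf f\le(J+1)\sup\varphi.$$

Neither bound depends on (23) or on the choice of $\mathbf v_J$.

**Step 2: Unfinished chains have large gradients.** We claim that

$$\langle\mathbf v_J,\mathbf x\rangle<1\quad\Longrightarrow\quad\|\nabla f(\mathbf x)\|\ge\lambda.\tag{25}$$

Let $j$ be the least index with $\langle\mathbf v_j,\mathbf x\rangle<1$, and let $\mathbf x'$ be the projection of $\mathbf x$ onto $E_j$. The gate of link $j$ equals one. The projection of $\nabla f(\mathbf x)$ onto $E_j$ is therefore

$$\mathbf g=\lambda\mathbf x'-\frac1m\sum_{i\in\mathcal W_j}\varphi'(\langle\mathbf a_j^i,\mathbf x'\rangle)\,\mathbf a_j^i-\kappa\mathbf v_j,$$

where $\kappa\ge0$ comes from the gate of link $j+1$, if that link is present.

If $\|\mathbf x'\|\le r$, all the derivatives $\varphi'$ equal one. Then (23) gives $\langle\mathbf g,\mathbf v_j\rangle\le\lambda-2\lambda=-\lambda$.

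Otherwise, put $\mathbf z=\mathbf x'-\mathbf v_j$. We have $\|\mathbf z\|\ge r-1$ and $\langle\mathbf v_j,\mathbf z\rangle<0$, so

$$\langle\mathbf g,\mathbf z\rangle\ge\lambda\|\mathbf z\|^2-\lambda\|\mathbf z\|-\|\mathbf z\|\ge\|\mathbf z\|.$$

In both cases $\|\mathbf g\|\ge\lambda$, which proves (25).

Now replace $f_i(\mathbf x)$ by $(L\rho^2/L_0)f_i(\mathbf x/\rho)$, where $\rho=2L_0\sqrt\varepsilon/(\lambda L)$. The functions become $L$-smooth, and the gradient bound in (25) becomes $2\sqrt\varepsilon$. The rescaled instance is admissible whenever

$$J\le J^*:=\lfloor c_1N\rfloor-1,$$

for an absolute constant $c_1\in(0,1]$. Rescaling preserves orthogonality, so we continue in the units of (24).

**Step 3: The adversary.** Let $B=2^{-9}d\log_2m$. We construct the links in stages and maintain the following invariant.

> After stage $j$, links $0,\dots,j$ and an initial segment of the execution on that instance are fixed. The vector $\mathbf v_j$ is orthogonal to every query made by $\mathcal W_{j+1}$ in this segment.

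Link $j+1$ affects only $\mathcal W_{j+1}$, and its value and gradient vanish on $\mathbf v_j^\perp$. Adding it therefore changes neither the fixed segment nor the data at $\mathbf 0$, whatever its vectors are.

Stage $0$ takes any unit vector $\mathbf v_0$, sets $\mathbf a_0^i=\mathbf v_0$, and fixes the empty segment. At stage $1\le j\le J^*$ there are three cases. Each uses a subspace $V$ of dimension at most $Q+nN$, which is at most $2^{-24}d$ when $C\ge2^{24}$.

*Case 1: The protocol has stopped.* Let $V$ be spanned by $E_0,\dots,E_{j-1}$ and the outputs. Choose a unit vector $\mathbf v_j\perp V$ and put $\mathbf a_j^i=\mathbf v_j$. By (25), every output fails on the resulting admissible instance. Since the protocol is correct, this case cannot occur.

*Case 2: The next exchange costs more than $B$ downlink bits.* The queries made by $\mathcal W_{j+1}$ before that broadcast do not depend on link $j$. Let $V$ be spanned by those queries and $E_0,\dots,E_{j-1}$. Choose a unit vector $\mathbf v_j\perp V$, put $\mathbf a_j^i=\mathbf v_j$, and append this exchange to the segment. Both (23) and the invariant hold.

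*Case 3: The next exchange costs at most $B$ downlink bits.* Let $\mathbf P$ project onto $(E_0+\dots+E_{j-1})^\perp$. For each $u\in\Omega^m$, indexed by $\mathcal W_j$, set $\mathbf a_j^i=\mathbf P\mathbf u_i/\sqrt d$. Continue the protocol until it stops, or until one more exchange would raise the downlink cost of this stage above $B$.

The resulting broadcast strings form a prefix-free set, and each has cost at most $B$. By Kraft's inequality there are at most $2^B$ of them. Fix one whose set $F$ of inputs has density at least $2^{-B}$.

This string determines the groups and codebooks of the stage. It also determines every query and message of the workers outside $\mathcal W_j$. For $i\in\mathcal W_j$, let $\phi_i(\mathbf u_i)$ be the tuple of messages that worker $i$ sends when it holds $\mathbf u_i$ and is fed this string. On impossible histories, assign arbitrary codewords.

By induction over the exchanges, $u$ produces the fixed string exactly when

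$$\sum_{i\in\mathcal W_j}\phi_i(\mathbf u_i)=g$$

in the product group, where $g$ is the string minus the other workers' messages. The sumset of the $\phi_i(\Omega)$ has a translate inside the product of the sumsets in (2), so it has at most $2^B$ elements. Thus Lemma B.1 applies to $F$.

Let $V$ be spanned by $E_0,\dots,E_{j-1}$ and all queries of $\mathcal W_{j+1}$ through this stage. This subspace is the same for every $u\in F$. Since $\|\mathbf X(u)\|\le m\sqrt d$, splitting $\mathbf w$ along $V$ and $V^\perp$ in (11) gives

$$2^{-11}md\le m\sqrt{d\dim V}+\sqrt d\,\max_{u\in F}\|\mathbf P_{V^\perp}\mathbf X(u)\|.$$

The first term on the right is at most $2^{-12}md$. Hence some $u\in F$ satisfies $\|\mathbf P_{V^\perp}\mathbf X(u)\|\ge2^{-12}m\sqrt d$.

Fix this $u$, and let $\mathbf v_j$ be the unit vector in the direction of $\mathbf P_{V^\perp}\mathbf X(u)$. Then $E_j$ is orthogonal to the earlier spaces. Because $\mathbf P\mathbf v_j=\mathbf v_j$,

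$$\frac1m\sum_{i\in\mathcal W_j}\langle\mathbf v_j,\mathbf a_j^i\rangle=\frac{\|\mathbf P_{V^\perp}\mathbf X(u)\|}{m\sqrt d}\ge2^{-12}=2\lambda.$$

This is (23). Appending the exchanges of this stage preserves the invariant, since $\mathbf v_j\perp V$.

**Step 4: Counting bits.** Each of the stages $1,\dots,J^*$ contains at least one exchange. Any two consecutive stages cost more than $B$ bits. Indeed, either the earlier one is in Case 2, or it ended because the first exchange of the later one would have taken its cost above $B$.

On the admissible instance with links $0,\dots,J^*$, the downlink therefore carries at least

$$\lfloor J^*/2\rfloor\cdot2^{-9}d\log_2\lfloor n/2\rfloor$$

bits. For $C$ large enough and $c$ small enough, this is at least $c\,dN\log_2n$. □
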